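\documentclass[a4paper,12pt,numbers=noenddot]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\setkomafont{sectioning}{\normalfont\rmfamily\bfseries}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\spX}{\mathsf{X}}
\newcommand{\len}{\mathcal{C}}
\newcommand{\nc}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\xout}{x^{\mathrm{out}}}
\newcommand{\ccdot}{\,\cdot\,}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}
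\DeclareMathOperator{\Cat}{Cat}

\title{Optimal resampling in conditional SMC algorithms and the exact law of path degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Without backward sampling, conditional sequential Monte Carlo (CSMC) algorithms rarely change the beginning of a long path. We determine how much of this path degeneracy can be removed, by a better resampling scheme or by any other exact algorithm which accesses the transition kernels through a fixed number of simulations. Let $\len$ be the sum, over $T$ time steps, of the expected $\chi$-distance between the posterior and prior transitions. For forgetting models with $\len$ of order $T$, and for $T \ll n = \bo(T^2)$, we prove that (a) the largest probability with which an exact update using $n$ simulations can move the initial state across its posterior median is $2\Phi(-(1+o(1))\len/\sqrt{n})$; (b) a CSMC algorithm attains this value, using an explicit resampling scheme which is neither exchangeable nor `unbiased' in the conventional sense; (c) already for independent states, every conventional scheme, including systematic and adaptive resampling, loses at least a factor of two in the exponent. We also give a non-asymptotic exponential bound which needs no mixing assumption.
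\end{abstract}

\section{Introduction}

\subsection{Path degeneracy}

The \emph{conditional sequential Monte Carlo (CSMC)} algorithm \citep{adh} updates a path $X_{1:T}$ of a state-space model by growing a particle system around it and selecting one of the resulting paths. The update preserves the smoothing distribution for any number of particles. However, the new path usually begins in the same way as the old one unless the number of particles is comparable to $T$. This is known as \emph{path degeneracy}. Backward sampling \citep{whiteley} removes the problem and mixes in $\bo(\log T)$ iterations for strongly mixing models \citep{klsv}. But it evaluates transition densities, which are unavailable if the model is specified by a simulator. The main design choice left is then the resampling scheme.

\citet{fjlm} recently showed that this choice is very wide. A valid scheme may treat the particles asymmetrically, split them into groups, and allocate offspring out of proportion to the weights. Their work concerns validity and leaves efficiency aside. It therefore raises two questions. Which of all these schemes is best? And could an algorithm outside the framework do better still? We answer both for the probability of moving the initial state across a balanced cut.

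\subsection{Existing results}

For multinomial resampling, \citet[Theorem~3]{alv} and \citet{ldm} showed that order $T$ particles suffice for a minorisation constant bounded away from zero under strong mixing; \citet{ldl} turned this into a perfect sampler of cost $\bo(T^2)$. \citet{cs} observed empirically that residual and systematic resampling update early states more often. Coalescent limits for the genealogy are known for several schemes \citep{kjjs,bjjk}. These results describe particular algorithms and do not limit what others might achieve.

For unconditional algorithms, resampling has been optimised with respect to the variance of an estimator. This leads to Neyman-type allocations of particles across time \citep{lw} and space \citep{webber,we}, and to sorting before stratified resampling \citep{kitagawa,gcw}. We use all three devices. We also use the forced move of \citet{cs}, and the idea of switching between separate particle systems, as in \citet{rainforth}.

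Acceptance probabilities of the form $2\Phi(-a)$ are familiar from the penalty method \citep{cd} and from pseudo-marginal algorithms with log-normal noise \citep{pitt,bdd}. There they express the performance of one method. We show that such a formula bounds all methods.

Finally, \citet{golowich} proved a nearly logarithmic lower bound on the number of particles needed for approximate sampling. It concerns worst-case models and particle filters which cannot look ahead.

\subsection{Contributions}

Our main result, Proposition~\ref{prop:law}, identifies the best crossing probability $p^\star$ of any exact update with $n$ simulations:
\begin{equation}\label{eq:law}
 p^\star = 2\Phi\bigl(-(1+o(1))\,\len/\sqrt{n}\bigr).
\end{equation}
This holds for each model satisfying our assumptions. It covers the critical regime $n \asymp T^2$, and also the regime $T \ll n \ll T^2$, in which it says that $\log p^\star \sim -\len^2/(2n)$. We proceed as follows.
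\begin{enumerate}
\item In Section~\ref{sec:framework}, we define \emph{exact updates}. They include CSMC with any valid resampling scheme, pseudo-marginal algorithms, and methods which look ahead, backtrack or are not reversible. Exactness is only required in an arbitrarily small neighbourhood of the model. We prove a non-asymptotic bound showing that all such updates suffer from path degeneracy.
\item In Section~\ref{sec:upper}, we prove the upper bound in \eqref{eq:law}.
\item In Section~\ref{sec:csmc}, we construct a \emph{two-island} resampling scheme for which CSMC attains \eqref{eq:law}.
\item In Section~\ref{subsec:conventional}, we show that conventional resampling cannot attain \eqref{eq:law} in general. For independent states and $T \ll n \ll T^2$, its crossing probability is at most $(p^\star)^{2+o(1)}$.
\end{enumerate}
The upper bounds combine three classical ideas: an expectation based on boundedly many draws is a polynomial in the sampling distribution \citep{halmos}; fine random-sign perturbations cannot be detected \citep{ingster}; and local problems reduce to Gaussian shifts \citep{vdv}.

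\subsection{Notation}

The state space $\spX$ is Polish, all functions are measurable, and $[T] \coloneqq \{1,\dotsc,T\}$. We write $\Phi$ for the standard normal distribution function, $\mathrm{N}(m,v)$ for the normal law, $\Cat$ for the categorical law, $\osc f \coloneqq \sup f - \inf f$, and $\lVert \mu-\nu \rVert \coloneqq \sup_B \lvert \mu(B)-\nu(B) \rvert$. A \emph{colour} is an element of $\{-1,+1\}$, abbreviated to $\pm$ in superscripts.

\section{Framework for exact updates}\label{sec:framework}

\subsection{Model}

Given mutation kernels $M_t$ and potential functions $G_t$, the target is $\pi \coloneqq \gamma/\nc$, where
\[
 \gamma(\diff x_{1:T}) \coloneqq \prod_{t=1}^T G_t(x_{t-1},x_t) M_t(\diff x_t|x_{t-1}), \qquad \nc \coloneqq \gamma(1),
\]
and $x_0$ is a dummy argument. The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
Each $G_t$ is strictly positive and bounded, and no $M_t(\ccdot|x)$ has an atom.
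\end{assumption}

Set $h_T \coloneqq 1$ and $h_{t-1}(x) \coloneqq \int G_t(x,y)h_t(y)M_t(\diff y|x)$. Under $\pi$, the path is a Markov chain with transitions
\[
 P_t(\diff y|x) \coloneqq r_t(x,y)M_t(\diff y|x), \qquad r_t(x,y) \coloneqq G_t(x,y)h_t(y)/h_{t-1}(x).
\]

\begin{definition}[length]
Let $\chi_t(x) \coloneqq \{\int (r_t(x,y)-1)^2 M_t(\diff y|x)\}^{1/2}$. The \emph{length} of the model is
\[
 \len \coloneqq \sum_{t=2}^T \E_\pi[\chi_t(X_{t-1})].
\]
\end{definition}

\begin{example}[toy model]\label{ex:toy}
Let $M_t(\ccdot|x) = \nu$ for all $t$ and $x$. Let $G_1 \equiv 1$, and $G_t(x,y) = G(y)$ for $t \geq 2$, where $G$ is bounded away from zero and infinity, $\nu(G) = 1$ and $\chi^2 \coloneqq \var_\nu(G) > 0$. Then $h_t \equiv 1$, $\nc = 1$ and $\len = (T-1)\chi$.
\end{example}

\subsection{Exact updates}

An algorithm may be tuned to the model in any way. However, it must remain correct when the simulator draws from slightly different kernels $M_2',\dotsc,M_T'$. We write $\gamma'$, $\pi'$ and $\E'$ for the corresponding quantities. The initial law $M_1$ and the potentials are never changed.

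\begin{definition}[procedure]
A \emph{procedure with budget $n$} draws a random seed, whose law does not depend on $M'$, and makes at most $n$ \emph{calls}. The $i$th call specifies $t_i \in \{2,\dotsc,T\}$ and $\xin_i \in \spX$, and returns a fresh draw $\xout_i \sim M'_{t_i}(\ccdot|\xin_i)$. Each call, the decision to stop and the output are functions of the seed and of the values returned so far.
\end{definition}

All other computation is free, including any use of $M_1$, of the potentials and of the unperturbed kernels $M_t$.

\begin{definition}[exact update]\label{def:exact}
An \emph{exact update} is a procedure which outputs a weight $w \geq 0$ and two paths $X, X' \in \spX^T$ such that, for some $\eta > 0$,
\begin{equation}\label{eq:exact}
 \E'[w f(X)] = \E'[w f(X')] = \gamma'(f)
\end{equation}
for all bounded $f$ and all kernels with $\lvert \diff M_t'(\ccdot|x)/\diff M_t(\ccdot|x) - 1 \rvert \leq \eta$ for all $t$ and $x$. Its \emph{stationary law} is $\diff\Prob_* \coloneqq (w/\nc)\,\diff\Prob$, where $\Prob$ is the law of the procedure for $M' = M$.
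\end{definition}

Thus two paths are properly weighted by the same weight, and both have law $\pi$ under $\Prob_*$. They represent two successive states of a stationary chain. The budget counts the calls which produce the current state as well as those which update it.

\begin{example}[Markov kernels on paths]\label{ex:kernel}
Consider a Markov kernel on $\spX^T$ which makes at most $n_0$ calls and is $\pi'$-invariant for all $M'$ near $M$. Simulate $X$ from the mutation kernels, set $w \coloneqq \prod_t G_t(X_{t-1},X_t)$, and apply the kernel to obtain $X'$. This is an exact update with budget $n_0+T-1$. Under $\Prob_*$, it is one step of the chain started from $\pi$.
\end{example}

\begin{example}[pseudo-marginal algorithms]\label{ex:pm}
Let $w$ and $X$ be the normalising-constant estimate and the selected path of a particle filter with $N$ particles. Let $X'$ result from one particle independent Metropolis--Hastings step. The extended-target construction of \citet{adh} gives \eqref{eq:exact}, with budget $2N(T-1)$. Particle marginal Metropolis--Hastings is covered in the same way, by taking $X_1$ to be the parameter and letting later states carry a copy of it.
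\end{example}

\begin{definition}[crossing probability]
For $s \in [T]$ and a \emph{cut} $g\colon \spX \to \{-1,+1\}$, the \emph{crossing probability} of an exact update is
\[
 p_s(g) \coloneqq \Prob_*\bigl(g(X_s) \neq g(X_s')\bigr).
\]
\end{definition}

Suppose that $\E_\pi[g(X_s)] = 0$, e.g., because $g$ indicates the side of a posterior median. Then $g(X_s)$ has lag-one autocorrelation $1-2p_s(g)$. In particular, a reversible kernel has spectral gap at most $2p_s(g)$.

\subsection{Hidden colours}

Definition~\ref{def:exact} involves only Markov models close to $M$. We now show that it forces the update to be exact for certain models which remember $g(X_s)$ for ever.

Fix $s$ and $g$. Regard the $i$th call as an edge from the vertex $(t_i-1,\xin_i)$ to the vertex $(t_i,\xout_i)$. By Assumption~\ref{as:basic}, almost surely no vertex has two incoming edges. Once the procedure has stopped, colour the vertices at times $t \geq s$ as follows.
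\begin{enumerate}
\item A vertex $(s,x)$ receives the colour $g(x)$.
\item A later vertex with an incoming edge inherits the colour of its parent.
\item Every other later vertex receives an independent uniform colour.
\end{enumerate}
For $t_i > s$, let $\sigma_i$ be the colour of $(t_i-1,\xin_i)$. We extend $\Prob$ and $\Prob_*$ to include these colours. The following identity, proved in Appendix~\ref{app:framework}, underlies our bounds for general updates.

\begin{lemma}[colouring identity]\label{lem:colour}
For $t > s$, let $k_t^+, k_t^-\colon \spX^2 \to [0,\infty)$ be bounded, with $\int k_t^\pm(x,y)M_t(\diff y|x) = 1$ for all $x$. Set $L \coloneqq \prod_{i \colon t_i > s} k_{t_i}^{\sigma_i}(\xin_i,\xout_i)$. Then, for every exact update and every bounded $f$,
\[
 \E_*[f(X)L] = \E_*[f(X')L] = \E_\pi\Bigl[f(X)\prod_{t>s} k_t^{g(X_s)}(X_{t-1},X_t)\Bigr].
\]
\end{lemma}

We apply the lemma to exponential tilts which push the two colours in opposite directions. For $t > s$, let $\xi_t\colon \spX^2 \to \mathbb{R}$ be bounded, with $\int \xi_t(x,y)M_t(\diff y|x) = 0$. Define
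\begin{gather*}
 \psi_t(x,\theta) \coloneqq \log\int e^{\theta\xi_t(x,y)}M_t(\diff y|x) \geq 0, \qquad
 S \coloneqq \sum_{t>s}\xi_t(X_{t-1},X_t),\\
 R \coloneqq \sum_{i \colon t_i>s}\sigma_i\xi_{t_i}(\xin_i,\xout_i), \qquad
 L_\theta \coloneqq \exp\Bigl\{\theta R - \sum_{i \colon t_i>s}\psi_{t_i}(\xin_i,\sigma_i\theta)\Bigr\}.
\end{gather*}
Write $J \coloneqq g(X_s)$, and let $E \coloneqq \{g(X_s') \neq J\}$ be the crossing event. In Lemma~\ref{lem:colour}, take $k_t^j(x,y) = \exp\{j\theta\xi_t(x,y)-\psi_t(x,j\theta)\}$. The choices $f(x) = g(x_s)$ and $f(x) = \ind\{g(x_s) = j\}$ give, for all $\theta \in \mathbb{R}$ and both colours $j$,
\begin{align}
 \E_*[\ind_E J L_\theta] &= 0, \label{eq:flux}\\
 \E_*[\ind\{J=j\}L_\theta] &= \E_\pi\Bigl[\ind\{J=j\}\exp\Bigl\{j\theta S - \sum_{t>s}\psi_t(X_{t-1},j\theta)\Bigr\}\Bigr]. \label{eq:mgf}
\end{align}

\begin{lemma}\label{lem:chernoff}
Let $\theta > 0$ and suppose that $\psi_t(x,\pm\theta) \leq \bar\psi$ for all $t>s$ and $x$. Then every exact update with budget $n$ satisfies $p_s(g) \leq e^{n\bar\psi}\,\E_\pi[e^{-\theta S}]$.
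\end{lemma}

\begin{proof}
We may assume that $p_s(g) > 0$. Differentiating \eqref{eq:flux} at zero, which is permitted because the $\xi_t$ and the number of calls are bounded, gives $\E_*[JR\,|\,E] = 0$. Now use \eqref{eq:mgf} with $-j\theta$ in place of $\theta$ and sum over $j$. By Jensen's inequality,
\[
 \E_\pi[e^{-\theta S}] \geq \E_*[L_{-J\theta}] \geq p_s(g)\,e^{-n\bar\psi}\,\E_*[e^{-\theta JR}\,|\,E] \geq p_s(g)\,e^{-n\bar\psi}. \qedhere
\]
\end{proof}

\subsection{Path degeneracy of every exact update}

Fix nested finite partitions $\mathcal{P}_1, \mathcal{P}_2, \dotsc$ of $\spX$ which separate points. A \emph{random cut of level $l$} assigns independent uniform colours to the cells of $\mathcal{P}_l$.

\begin{proposition}[non-asymptotic bound]\label{prop:nonasymptotic}
Let $s < T$ and $D_s \coloneqq \sum_{t>s}\inf_x\lVert P_t(\ccdot|x)-M_t(\ccdot|x)\rVert$. Every exact update with budget $n$ satisfies
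\[
 \Prob_*(X_s' \neq X_s) \leq 2\exp\Bigl(-\frac{2D_s^2}{n+T-s}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\xi_t(x,y)$ be $\ind\{r_t(x,y) > 1\}$, centred under $M_t(\ccdot|x)$. Its mean under $P_t(\ccdot|x)$ is $\lVert P_t(\ccdot|x)-M_t(\ccdot|x)\rVert$. Hoeffding's lemma gives $\psi_t(x,\pm\theta) \leq \theta^2/8$ and, by successive conditioning, $\E_\pi[e^{-\theta S}] \leq \exp\{-\theta D_s+(T-s)\theta^2/8\}$. Optimising over $\theta$ in Lemma~\ref{lem:chernoff} yields $p_s(g) \leq \exp\{-2D_s^2/(n+T-s)\}$ for every $g$. The average of $p_s(g)$ over a random cut of level $l$ tends to $\Prob_*(X_s' \neq X_s)/2$ as $l \to \infty$.
\end{proof}

\begin{example}[linear-Gaussian model]
Consider a Gaussian random walk observed in Gaussian noise, both with unit variance, as in \citet[Appendix~A]{fjlm}. Each $P_t(\ccdot|x)$ is Gaussian with variance at most $1/2$. Testing on the interval of radius $0.8$ about its mean gives $\lVert P_t(\ccdot|x)-M_t(\ccdot|x)\rVert \geq 2\{\Phi(0.8\sqrt{2})-\Phi(0.8)\} > 0.16$. Hence, whatever the observations,
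\[
 \Prob_*(X_s' \neq X_s) \leq 2\exp\Bigl(-\frac{(T-s)^2}{20(n+T-s)}\Bigr).
\]
So only the last $\bo(\sqrt{n})$ states have an appreciable chance of changing. For $n = \bo(T)$, the chance that $X_1$ changes is exponentially small in $T$.
\end{example}

\section{The sharp upper bound}\label{sec:upper}

From now on, we take $s = 1$ and write $p \coloneqq p_1(g)$. The model, the cut, the budget and the update may all depend on $T$, as may the radius $\eta$ in Definition~\ref{def:exact}.

\begin{assumption}\label{as:mixing}
There is $\kappa \geq 1$, independent of $T$, such that for all $t$, $x$, $x'$ and $y$,
\[
 \kappa^{-1} \leq r_t(x,y) \leq \kappa, \qquad \lVert P_t(\ccdot|x)-P_t(\ccdot|x')\rVert \leq 1-\kappa^{-1}, \qquad \len \geq T/\kappa.
\]
Furthermore, $n/T \to \infty$, $n = \bo(T^2)$ and $\E_\pi[g(X_1)] \to 0$ as $T \to \infty$.
\end{assumption}

The first two conditions follow from the usual strong mixing assumption. Indeed, if the potentials and the densities of the $M_t$ with respect to a probability measure take values in $[1/b,b]$, then they hold with $\kappa = b^7$. The third excludes models whose simulator is nearly the posterior transition at most times. The toy model satisfies all three.

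The next result is proved in Appendix~\ref{app:upper}.

\begin{proposition}[upper bound]\label{prop:upper}
Under Assumption~\ref{as:mixing}, every sequence of exact updates with budget $n$ satisfies
\[
 p \leq 2\Phi\Bigl(-(1+o(1))\frac{\len}{\sqrt n}\Bigr) \qquad\text{and}\qquad \Prob_*(X_1' \neq X_1) \leq 4\Phi\Bigl(-(1+o(1))\frac{\len}{\sqrt n}\Bigr).
\]
\end{proposition}

To see where the formula comes from, take $\xi_t = (r_t-1)/\chi_t$. Then \eqref{eq:mgf} says that, given $J = j$, the statistic $R$ is approximately $\mathrm{N}(j\len,n)$. In contrast, \eqref{eq:flux} says that $R$ has approximately the same law on crossings in either direction. Crossings must therefore fit into the overlap of $\mathrm{N}(\len,n)$ and $\mathrm{N}(-\len,n)$, which has mass $2\Phi(-\len/\sqrt n)$.

\section{Application to conditional sequential Monte Carlo methods}\label{sec:csmc}

\subsection{Conditional sequential Monte Carlo}

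An SMC algorithm starts from independent particles $X_1^m \sim M_1$, with weights $w_1^m$ equal to $G_1(X_1^m)$ divided by the number of particles. At time $t \geq 2$, a resampling scheme produces ancestor indices $A^m$ and post-resampling weights $\widetilde w^m$. The algorithm then draws $X_t^m \sim M_t(\ccdot|\widetilde X^m)$, where $\widetilde X^m \coloneqq X_{t-1}^{A^m}$, and sets
\[
 w_t^m \coloneqq \widetilde w^m G_t(\widetilde X^m,X_t^m), \qquad W_t^m \coloneqq \frac{w_t^m}{\sum_l w_t^l}, \qquad \widehat\nc_t \coloneqq \prod_{q=1}^t\sum_l w_q^l.
\]

In all the schemes below, each particle $a$ has a positive expected number of offspring, and each of its offspring receives the weight $W_{t-1}^a$ divided by this number. In the terminology of \citet{fjlm}, such schemes are balanced and persistent, and hence have conditional versions. We use Part~1 of their Lemma~1, whose proof is unchanged when the scheme depends on the particles as well as on the weights. It says that the following two constructions give the same joint law for the particle system and an index $K$.
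\begin{enumerate}
\item Run CSMC with a reference path drawn from $\pi$, and let $K$ be the final index of the reference.
\item Run SMC, draw $K \sim \Cat(W_T)$, and reweight the law by $\widehat\nc_T/\nc$.
\end{enumerate}

A \emph{final step} is a Markov move from $K$ to an index $K'$ which leaves $\Cat(W_T)$ invariant. The standard choice is an independent draw. Let $X$ and $X'$ be the ancestral paths of $K$ and $K'$. Since the identity above holds for all mutation kernels, $(\widehat\nc_T,X,X')$ is an exact update. Its stationary law is one iteration of CSMC, and its budget is the total number of particles at times $2,\dotsc,T$.

Give each particle the colour $g(x_1)$ of its time-$1$ ancestor $x_1$. Define its \emph{mass} as
\[
 y_t^m \coloneqq \widehat\nc_t W_t^m h_t(X_t^m)/\nc,
\]
and let $Y_t^\pm$ be the total mass of each colour. Given the particle system, a final step moves equal probability between the colours in both directions. Hence
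\begin{equation}\label{eq:overlap}
 p \leq 2\,\E[\min\{Y_T^+,Y_T^-\}],
\end{equation}
where $\E$ refers to the unconditional SMC algorithm.

Equality holds for the following \emph{forced move}. If $K$ has colour $j$, switch to colour $-j$ with probability $\min\{1,Y_T^{-j}/Y_T^j\}$. Then draw $K'$ from the selected colour in proportion to the weights. The standard final step gives $p = 2\E[Y_T^+Y_T^-/(Y_T^++Y_T^-)]$, which is at least half as large.

\subsection{Two-island resampling}

By \eqref{eq:overlap}, resampling should keep the ratio $Y_t^+/Y_t^-$ as stable as possible. We therefore give the two colours the same number of particles, however different their weights are.

Fix $\delta \in (0,1/\kappa)$. For $t \geq 2$, set
\[
 c_t \coloneqq \max\{\chi_t,\delta\}, \qquad \bar c_t \coloneqq \E_\pi[c_t(X_{t-1})], \qquad \bar\len \coloneqq \sum_{t=2}^T\bar c_t, \qquad N_t \coloneqq \Bigl\lfloor\frac{n\bar c_t}{2\bar\len}\Bigr\rfloor,
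\]
and let $N_1 \coloneqq \lfloor n/T \rfloor$. We use $2N_t$ particles at time $t$, so the budget is at most $n$. The scheme is given in Algorithm~\ref{alg:island}. If only one colour is present, we run the loop once, with $2N_t$ in place of $N_t$.

\begin{algorithm}[htb]
\caption{two-island resampling at time $t$}\label{alg:island}
\begin{algorithmic}[1]
\For{each colour $j$}
\State Set $V^a \propto W_{t-1}^a h_{t-1}(X_{t-1}^a)c_t(X_{t-1}^a)$, normalised over the particles $a$ of colour $j$.
\State Split $(0,1]$ into intervals $I^a$ of length $V^a$, in increasing order of $c_t(X_{t-1}^a)$.
\State Draw $U^m$ uniformly from $((m-1)/N_t,m/N_t]$, independently for $m \in [N_t]$. \label{line:strata}
\State Give the $m$th offspring the ancestor $a$ with $U^m \in I^a$, and the weight $W_{t-1}^a/(N_tV^a)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{conditional two-island resampling at time $t$}\label{alg:conditional}
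\begin{algorithmic}[1]
\Require the index $a$ of the reference particle at time $t-1$.
\State Draw $U$ uniformly from $I^a$ and set $m \coloneqq \lceil N_tU \rceil$.
\State Run Algorithm~\ref{alg:island}, but set $U^m \coloneqq U$ in Line~\ref{line:strata} for the colour of $a$.
\State Continue the reference path as the $m$th offspring of that colour.
\end{algorithmic}
\end{algorithm}

The scheme composes the partitioned, modified-weight, re-ordered and stratified schemes of \citet[Section~3]{fjlm}, and Algorithm~\ref{alg:conditional} is the conditional version supplied by their framework. It is not exchangeable, and its expected offspring numbers are not proportional to the weights. The following result is proved in Appendix~\ref{app:lower}.

\begin{proposition}[attainment]\label{prop:lower}
Under Assumption~\ref{as:mixing}, CSMC with two-island resampling and the forced move satisfies
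\[
 p \geq 2\Phi\Bigl(-(1+\kappa\delta+o(1))\frac{\len}{\sqrt n}\Bigr).
\]
\end{proposition}

We can now state our main result.

\begin{proposition}[exact law of path degeneracy]\label{prop:law}
Let Assumption~\ref{as:mixing} hold, and let $p^\star$ be the supremum of the crossing probability over all exact updates with budget $n$. Then
\[
 p^\star = 2\Phi\Bigl(-(1+o(1))\frac{\len}{\sqrt n}\Bigr).
\]
The same formula holds for CSMC with two-island resampling and the forced move, if $\delta \to 0$ sufficiently slowly.
\end{proposition}

\begin{proof}
For the upper bound, apply Proposition~\ref{prop:upper} to updates with $p \geq (1-1/T)p^\star$. The factor $1-1/T$ is absorbed by the $o(1)$ term because $\len/\sqrt n$ is bounded away from zero. The lower bound and the last claim follow from Proposition~\ref{prop:lower} by a diagonal argument in $\delta$.
\end{proof}

\begin{remark}[choice of budget]
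With $n = \len^2/a^2$, the optimal number of crossings per call is asymptotic to $2a^2\Phi(-a)/\len^2$. This is the function maximised by \citet{rgg}. The best budget is therefore $n \approx 0.71\,\len^2$, at which the crossing probability is approximately $0.234$. A pseudo-marginal chain which re-uses its previous likelihood estimate pays only half of its budget in each iteration (Example~\ref{ex:pm}).
\end{remark}

\subsection{A note on conventional resampling}\label{subsec:conventional}

Call a scheme with $N$ particles \emph{conventional} if it has the following form, for some $\alpha \in (0,1]$. It resamples exactly when the effective sample size $1/\sum_m(W^m)^2$ is at most $\alpha N$. When it does, particle $a$ has $NW^a$ offspring on average, and every offspring receives the weight $1/N$. The offspring numbers may depend on each other and on the past in any way.

This class contains multinomial, stratified, systematic, residual and killing resampling, with any ordering of the particles. They may be used adaptively or, for $\alpha = 1$, at every step. The next result is proved in Appendix~\ref{app:conventional}.

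\begin{proposition}\label{prop:conventional}
Consider the toy model, fix $\alpha$, and let $n = N(T-1)$. For every conventional scheme, every final step and every cut,
\[
 p \leq \exp\bigl(-(1+o(1))\len^2/n\bigr)
\]
as $N \to \infty$, uniformly in $T \geq 2$.
\end{proposition}

For $1 \ll N \ll T$, Proposition~\ref{prop:law} gives $\log p^\star \sim -\len^2/(2n)$, so conventional schemes achieve at most $(p^\star)^{2+o(1)}$. The reason is that they take particles away from a colour whose mass has fallen, which makes that mass noisier still. In this model $h_t$ and $c_t$ are constant. Two-island resampling is then just stratified resampling within each colour, and it attains the optimal exponent even with the standard final step.

\section{Discussion}

We have found the largest probability with which an exact simulation-based update can move the initial state across a balanced cut. In the limit, it depends on the model only through the length $\len$. It is attained by CSMC, and the optimal scheme relies on the freedom to use unequal post-resampling weights.

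Our results have several limitations. The optimal scheme uses $h_t$ and $\chi_t$, which must usually be approximated; any positive approximations leave the algorithm valid. The best probability that $X_1$ changes at all is determined only up to a factor of two in the critical regime, although its exponent is exact for $T \ll n \ll T^2$. Proposition~\ref{prop:lower} concerns the stationary chain and does not bound the mixing time from a bad starting path. Proposition~\ref{prop:conventional} is proved only for independent states. Finally, the upper bounds do not cover biased methods, unbounded random budgets, or algorithms which look inside the simulator, such as backward sampling or the couplings of \citet{dc}.

\appendix

\section{Proofs for Section~\ref{sec:framework}}\label{app:framework}

If a probability measure $\mu$ has no atoms, then
\begin{equation}\label{eq:cells}
 \sum_{B\in\mathcal{P}_l}\mu(B)^2 \longrightarrow (\mu\otimes\mu)\{(x,x) : x\in\spX\} = 0, \qquad l \to \infty.
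\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:colour}]
\emph{Step 1: perturbed Markov kernels.} Set $g_s \coloneqq g$, and let $g_{s+1},\dotsc,g_T$ be independent random cuts of level $l$. For $t > s$ and $\varepsilon \in \mathbb{R}$, define
\[
 b_t(x,y) \coloneqq \bigl[1+\varepsilon g_{t-1}(x)g_t(y)\bigr]\bigl[1+\varepsilon\bigl(k_t^{g_{t-1}(x)}(x,y)-1\bigr)\bigr],
\]
and $\bar b_t(x) \coloneqq \int b_t(x,y)M_t(\diff y|x)$. Let $M_t' \coloneqq (b_t/\bar b_t)M_t$ for $t > s$, and $M_t' \coloneqq M_t$ otherwise. There is $\varepsilon_0 > 0$ such that $\lvert b_t/\bar b_t-1 \rvert \leq \eta$ for all $\lvert\varepsilon\rvert \leq \varepsilon_0$, all $l$ and all cuts. Fix such an $\varepsilon$. Changing measure in \eqref{eq:exact} gives, for every realisation of the cuts,
\begin{equation}\label{eq:change}
 \E_*\biggl[f(X)\prod_{i \colon t_i>s}\frac{b_{t_i}(\xin_i,\xout_i)}{\bar b_{t_i}(\xin_i)}\biggr]
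 = \E_\pi\biggl[f(X)\prod_{t>s}\frac{b_t(X_{t-1},X_t)}{\bar b_t(X_{t-1})}\biggr].
\end{equation}

\emph{Step 2: refining the partition.} The second factor of $b_t$ integrates to one. Hence, given $g_{t-1}$, the difference $\bar b_t(x)-1$ is the $M_t(\ccdot|x)$-integral of $g_t$ times a bounded function. Its mean square is at most a constant times $\sum_{B\in\mathcal{P}_l}M_t(B|x)^2$. So $\bar b_t(x) \to 1$ in probability for every $x$, by \eqref{eq:cells}.

Any finitely many distinct points eventually lie in distinct cells. Therefore, for a fixed run of the procedure and all large $l$, the values $g_t(x)$ at its distinct vertices $(t,x)$ with $t>s$ are independent and uniform. Write $\langle\ccdot\rangle$ for the average over such independent values. Average \eqref{eq:change} over the cuts and let $l \to \infty$. The integrands are uniformly bounded, so
\begin{equation}\label{eq:limit}
 \E_*\biggl[f(X)\Bigl\langle\prod_{i \colon t_i>s}b_{t_i}(\xin_i,\xout_i)\Bigr\rangle\biggr]
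 = \E_\pi\biggl[f(X)\Bigl\langle\prod_{t>s}b_t(X_{t-1},X_t)\Bigr\rangle\biggr].
\end{equation}

\emph{Step 3: extrapolation.} The two sides of \eqref{eq:limit} are polynomials in $\varepsilon$, of degrees at most $2n$ and $2T$. They agree on $[-\varepsilon_0,\varepsilon_0]$ and hence at $\varepsilon = 1$, where
\[
 b_t(x,y) = 2\cdot\ind\{g_t(y) = g_{t-1}(x)\}\,k_t^{g_{t-1}(x)}(x,y).
\]
Each vertex has at most one incoming edge. For a vertex which has one, the factor $2\cdot\ind\{\ccdot\}$ replaces its uniform colour by the colour of its parent. The remaining vertices after time $s$ keep their independent uniform colours. Thus the average on the left of \eqref{eq:limit} is the conditional expectation of $L$ given the run, and the average on the right is $\prod_{t>s}k_t^{g(X_s)}(X_{t-1},X_t)$. The argument for $X'$ is identical.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

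In this appendix and in Appendix~\ref{app:lower}, we fix $\delta \in (0,1/\kappa)$ and write
\[
 c_t \coloneqq \max\{\chi_t,\delta\} \in [\delta,\kappa], \qquad a_T \coloneqq \len/\sqrt n, \qquad N \coloneqq n/T.
\]
Constants $C$, and those implied by $\bo$, may depend on $\kappa$ and $\delta$. By Assumption~\ref{as:mixing}, $a_T^2 \asymp T/N$, and $a_T$ is bounded away from zero.

By passing to subsequences, it suffices to treat two cases. If $a_T \to a \in (0,\infty)$, a bound of the form $2\Phi(-(\lambda+o(1))a_T)$ on $p$ amounts to the bound $2\Phi(-\lambda a)$ on its limit points. If $a_T \to \infty$, it amounts to the bound $-\lambda^2/2$ on the limit points of $a_T^{-2}\log p$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Take $\xi_t(x,y) \coloneqq (r_t(x,y)-1)/c_t(x)$, so that $\lvert\xi_t\rvert \leq \kappa/\delta$. Under $M_t(\ccdot|x)$, it has mean zero and variance $\varsigma_t(x) \coloneqq \chi_t(x)^2/c_t(x)^2 \leq 1$. Hence
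\begin{equation}\label{eq:psi}
 \lvert\psi_t(x,\theta)-\varsigma_t(x)\theta^2/2\rvert \leq C\lvert\theta\rvert^3.
\end{equation}
Under $P_t(\ccdot|x)$, its mean is $\chi_t(x)^2/c_t(x) \in [\chi_t(x)-\delta,\chi_t(x)]$. So $m \coloneqq \E_\pi[S]$ satisfies $(1-\kappa\delta)\len \leq m \leq \len$.

Each $P_t$ contracts oscillations by the factor $1-\kappa^{-1}$. The increments of the martingale $\E_\pi[S\,|\,X_{1:t}]$, $t = 0,\dotsc,T$, are therefore bounded by a constant. Orthogonality and Hoeffding's lemma give
\begin{equation}\label{eq:concentration}
 \var_\pi(S) \leq CT, \qquad \E_\pi[e^{-\theta S}] \leq \exp(-\theta m+CT\theta^2).
\end{equation}

\emph{Case $a_T \to \infty$.} Apply Lemma~\ref{lem:chernoff} with $\theta = m/n = \bo(1/N)$. By \eqref{eq:psi} and \eqref{eq:concentration},
\[
 \log p \leq \frac{n\theta^2}{2}+Cn\theta^3-\theta m+CT\theta^2 = -\frac{m^2}{2n}\bigl(1+\bo(1/N)\bigr).
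\]
Thus $\limsup a_T^{-2}\log p \leq -(1-\kappa\delta)^2/2$.

\emph{Case $a_T \to a$.} Pass to a subsequence along which $p$ converges and $m/\sqrt n \to a' \geq (1-\kappa\delta)a$. Let $Q \coloneqq \sum_i\varsigma_{t_i}(\xin_i) \leq n$, let $\zeta$ be an independent standard normal variable, and set
\[
 \bar R \coloneqq (R+\sqrt{n-Q}\,\zeta)/\sqrt n.
\]
Fix $u \in \mathbb{R}$ and put $\theta \coloneqq u/\sqrt n$. By \eqref{eq:psi}, integrating $e^{u\bar R}$ over $\zeta$ gives
\begin{equation}\label{eq:lan}
 \exp\{\theta R+\theta^2(n-Q)/2\} = L_\theta\exp\{u^2/2+\bo(\lvert u\rvert^3/\sqrt n)\},
\end{equation}
where the error is bounded uniformly over all runs.

On the right of \eqref{eq:mgf}, the sum of the $\psi_t$ tends to zero uniformly, because $T/n \to 0$. Moreover, $S/\sqrt n$ is bounded and tends to $a'$ in probability, by \eqref{eq:concentration}. Consequently,
\begin{equation}\label{eq:gauss}
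 \E_*[\ind\{J=j\}e^{u\bar R}] \longrightarrow \tfrac12\exp(u^2/2+jua'), \qquad u \in \mathbb{R}.
\end{equation}
By the continuity theorem for moment-generating functions, $\Prob_*(J=j,\bar R\in\ccdot)$ converges weakly to $\frac12\mathrm{N}(ja',1)$.

The smaller measures $\Prob_*(E,J=j,\bar R\in\ccdot)$ are therefore tight. Along a further subsequence, they converge weakly to limits $\nu^j \leq \frac12\mathrm{N}(ja',1)$. Their moment-generating functions converge too, because \eqref{eq:gauss} at $2u$ gives uniform integrability. By \eqref{eq:flux}, \eqref{eq:lan} and \eqref{eq:gauss}, we have $\E_*[\ind_EJe^{u\bar R}] \to 0$ for every $u$. So $\nu^+$ and $\nu^-$ have the same finite moment-generating function, and hence $\nu^+ = \nu^-$. It follows that
\[
 \lim p = 2\nu^+(\mathbb{R}) = 2\nu^+((-\infty,0])+2\nu^-((0,\infty)) \leq 2\Phi(-a').
\]

In both cases $\delta$ is arbitrary, which proves the first claim.

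For the second claim, fix $T$ and let $g$ be a random cut of level $l$. As $l \to \infty$, the mean of $p_1(g)$ tends to $\Prob_*(X_1' \neq X_1)/2$, while $\E_\pi[g(X_1)] \to 0$ in probability by \eqref{eq:cells}. So there is a cut with $\lvert\E_\pi[g(X_1)]\rvert \leq 1/T$ and $p_1(g) \geq (1/2-1/T)\Prob_*(X_1' \neq X_1)$. Apply the first claim to these cuts.
\end{proof}

\section{Proofs for Section~\ref{sec:csmc}}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Since \eqref{eq:overlap} is an equality for the forced move, we only need to study the unconditional algorithm. Let $\calF_t$ denote its history up to time $t$. Note that $N_t \asymp N$ uniformly in $t$, and that $\bar\len \leq (1+\kappa\delta)\len$.

The initial mass $Y_1^j$ is an average of $2N_1$ independent copies of $r_1(X_1)\ind\{g(X_1) = j\}$, with $X_1 \sim M_1$. It is at most $\kappa$ and tends to $1/2$ in probability. So the event $\Omega \coloneqq \{Y_1^+,Y_1^- \geq 1/4\}$ has probability tending to one. We work on $\Omega$, where both colours are present at all times.

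\emph{Step 1: one time step.} Fix a colour and omit it from the notation. Let $\mu_t \coloneqq \sum_m y_t^m\delta_{X_t^m}/Y_t$, with the sum taken over that colour, and let $1+\Delta_t \coloneqq Y_t/Y_{t-1}$. In Algorithm~\ref{alg:island}, we have $V^a = y_{t-1}^ac_t(X_{t-1}^a)/\{Y_{t-1}\mu_{t-1}(c_t)\}$. Hence, for bounded $\varphi$,
\begin{equation}\label{eq:step}
 (1+\Delta_t)\mu_t(\varphi) = \frac{\mu_{t-1}(c_t)}{N_t}\sum_{m=1}^{N_t}\frac{r_t(\widetilde X^m,X_t^m)}{c_t(\widetilde X^m)}\varphi(X_t^m).
\end{equation}
Given $\calF_{t-1}$, the summands are independent, also across the two colours. The right-hand side has conditional mean $\mu_{t-1}(P_t\varphi)$, and each summand contributes at most $C\sup\lvert\varphi\rvert/N$. Taking $\varphi \equiv 1$ and using Hoeffding's inequality,
\begin{equation}\label{eq:moments}
 C^{-1} \leq 1+\Delta_t \leq C, \qquad \E[\Delta_t|\calF_{t-1}] = 0, \qquad \E[\lvert\Delta_t\rvert^3|\calF_{t-1}] \leq CN^{-3/2}.
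\end{equation}
Conditioning on the ancestors shows that $v_t \coloneqq \E[\Delta_t^2|\calF_{t-1}]$ equals
\[
 \frac{\mu_{t-1}(c_t)^2}{N_t^2}\sum_{m=1}^{N_t}\Bigl\{\E\bigl[(\chi_t^2/c_t^2)(\widetilde X^m)\,\big|\,\calF_{t-1}\bigr]+\var\bigl[1/c_t(\widetilde X^m)\,\big|\,\calF_{t-1}\bigr]\Bigr\}.
\]
The expectations sum to $N_t\mu_{t-1}(\chi_t^2/c_t)/\mu_{t-1}(c_t)$. Because the particles are sorted, the variables $1/c_t(\widetilde X^m)$ range over intervals whose lengths sum to at most $1/\delta$. So the variances sum to at most $\delta^{-2}$, and
\begin{equation}\label{eq:variance}
 v_t = \mu_{t-1}(c_t)\,\mu_{t-1}(\chi_t^2/c_t)/N_t+\bo(N^{-2}).
\end{equation}

\emph{Step 2: a change of measure.} Let $\beta_t^j \coloneqq \E[(1+\Delta_t^j)^{1/2}|\calF_{t-1}] \leq 1$. By \eqref{eq:moments} and Taylor's theorem,
\begin{equation}\label{eq:beta}
 \log\beta_t^j = -v_t^j/8+\bo(N^{-3/2}).
\end{equation}
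Let $\widetilde\Prob$ be the probability measure with density $\prod_{t\geq2}\prod_j(1+\Delta_t^j)^{1/2}/\beta_t^j$ with respect to $\Prob(\ccdot|\Omega)$. Its one-step conditional densities are bounded by $C$, and the two colours remain conditionally independent. With $D_t \coloneqq \log(Y_t^+/Y_t^-)$, we have $\min\{Y_T^+,Y_T^-\} = (Y_T^+Y_T^-)^{1/2}e^{-\lvert D_T\rvert/2}$. Therefore
\begin{equation}\label{eq:tilted}
 p \geq \Prob(\Omega)\,\widetilde\E\Bigl[2(Y_1^+Y_1^-)^{1/2}\exp\Bigl\{\sum_{t\geq2}\sum_j\log\beta_t^j-\frac{\lvert D_T\rvert}{2}\Bigr\}\Bigr].
\end{equation}

\emph{Step 3: the total variance.} Again fix a colour, and let $e_t(\varphi) \coloneqq \mu_t(\varphi)-\mu_{t-1}(P_t\varphi)$. Apply \eqref{eq:step} to the function $\varphi-\mu_{t-1}(P_t\varphi)$, for which the right-hand side is centred. Since $1+\Delta_t \geq C^{-1}$, we obtain $\E[e_t(\varphi)^2|\calF_{t-1}] \leq C(\osc\varphi)^2/N$. The same bound holds under $\widetilde\Prob$, with a larger constant. Writing $\pi_t$ for the time-$t$ marginal of $\pi$,
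\[
 \mu_t(\varphi)-\pi_t(\varphi) = (\mu_1-\pi_1)(P_2\dotsm P_t\varphi)+\sum_{q=2}^te_q(P_{q+1}\dotsm P_t\varphi).
\]
The contraction of oscillations thus gives
\[
 \widetilde\E\lvert\mu_t(\varphi)-\pi_t(\varphi)\rvert \leq C\{N^{-1/2}+(1-\kappa^{-1})^{t-1}\}\osc\varphi.
\]
Inserting this into \eqref{eq:variance}, the total variance $\mathcal{V} \coloneqq \sum_{t\geq2}\sum_jv_t^j$ satisfies
\begin{equation}\label{eq:total}
 \widetilde\E\lvert\mathcal{V}-\bar v\rvert \leq C(TN^{-3/2}+N^{-1}) = o(a_T^2),
\end{equation}
where $\bar v$ is the deterministic quantity
\begin{equation}\label{eq:vbar}
 \bar v \coloneqq 2\sum_{t=2}^T\frac{\bar c_t\,\pi_{t-1}(\chi_t^2/c_t)}{N_t} \leq 2\sum_{t=2}^T\frac{\bar c_t^2}{N_t} \leq (4+o(1))(1+\kappa\delta)^2a_T^2.
\end{equation}

\emph{Step 4: the log-ratio.} On the range of values in \eqref{eq:moments},
\[
 (1+\Delta)^{1/2}\log(1+\Delta) = \Delta+\bo(\lvert\Delta\rvert^3), \qquad (1+\Delta)^{1/2}\log^2(1+\Delta) = \Delta^2+\bo(\lvert\Delta\rvert^3).
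\]
Under $\widetilde\Prob$ and given $\calF_{t-1}$, the variable $\log(1+\Delta_t^j)$ therefore has mean $\bo(N^{-3/2})$, variance $v_t^j+\bo(N^{-3/2})$ and third absolute moment $\bo(N^{-3/2})$. Hence
\begin{equation}\label{eq:logratio}
 D_T = D_1+\mathcal{M}_T+\bo(TN^{-3/2}),
\end{equation}
where $\mathcal{M}$ is a centred $\widetilde\Prob$-martingale. Its predictable variation is $\mathcal{V}+\bo(TN^{-3/2})$, and the conditional third absolute moments of its increments sum to $\bo(TN^{-3/2})$.

\emph{Step 5: conclusion.} Suppose first that $a_T \to \infty$. The variable $D_1$ is bounded on $\Omega$, so \eqref{eq:logratio} gives $\widetilde\E\lvert D_T\rvert = \bo(a_T)+o(a_T^2)$. Applying Jensen's inequality to \eqref{eq:tilted}, and then \eqref{eq:beta}, \eqref{eq:total} and \eqref{eq:vbar},
\[
 \log p \geq -\bar v/8-o(a_T^2) \geq -\{(1+\kappa\delta)^2+o(1)\}\,a_T^2/2.
\]

Suppose instead that $a_T \to a$, so that $TN^{-3/2} \to 0$. Pass to a subsequence along which $\bar v \to v \leq 4(1+\kappa\delta)^2a^2$. Under $\widetilde\Prob$, we have $\mathcal{V} \to v$, $Y_1^\pm \to 1/2$ and $D_1 \to 0$ in probability. The predictable variation of $\mathcal{M}$ tends to the constant $v$, and Lyapunov's condition holds. The martingale central limit theorem \citep[Chapter~3]{hh} therefore shows that $D_T$ converges in law to $D \sim \mathrm{N}(0,v)$. The integrand in \eqref{eq:tilted} is at most $2\kappa$, so
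\[
 \liminf p \geq e^{-v/8}\,\E[e^{-\lvert D\rvert/2}] = 2\Phi(-\sqrt v/2) \geq 2\Phi(-(1+\kappa\delta)a).
\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:conventional}}\label{app:conventional}

In the toy model, the masses are proportional to the weights. For a vector of masses with total $Y = Y^++Y^-$, define
\[
 H \coloneqq \frac{Y^+Y^-}{Y}, \qquad \bar H \coloneqq \frac1Y\sum_{l\neq m}y^ly^m.
\]
By \eqref{eq:overlap}, $p \leq 4\E[H_T]$.

Just before any mutation step, the normalised masses $u^m$ satisfy $1/N \leq q \leq 1/(\alpha N)$, where $q \coloneqq \sum_m(u^m)^2$, and $\bar H = Y(1-q)$. Mutation multiplies the masses by independent copies $G^m$ of $G$ under $\nu$. The sum $\sum_lu^lG^l$ is bounded away from zero, and has mean one and variance $\chi^2q$. So the conditional mean of $\bar H$ after mutation is
\[
 Y\Bigl(1-\sum_m(u^m)^2\,\E\Bigl[\frac{(G^m)^2}{\sum_lu^lG^l}\Bigr]\Bigr) = Y\bigl(1-q\{1+\chi^2+\bo(\sqrt q)\}\bigr).
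\]
For large $N$, this is at most $\beta Y(1-q)$, where $\beta \coloneqq 1-(\chi^2-CN^{-1/2})/N$ and $C$ depends only on $G$ and $\alpha$.

Now condition on a time $t_0 < T$ after which mutation starts from equal masses, either because $t_0 = 1$ or because resampling has just occurred. Let $H_0$ and $\bar H_0$ be the values of $H$ and $\bar H$ at that moment, and let $k$ particles have colour $+1$. Let $\tau$ be the first time after $t_0$ at which the effective sample size is at most $\alpha N$, or $T$ if this comes earlier.

The masses at time $\tau$ are exchangeable given $\tau$, because the stopping rule is symmetric in the particles. Also, $\beta^{-t}\bar H_t$ is a supermartingale up to time $\tau$. Hence
\[
 \E[\beta^{-\tau}H_\tau] = \frac{k(N-k)}{N(N-1)}\,\E[\beta^{-\tau}\bar H_\tau] \leq \frac{k(N-k)}{N(N-1)}\,\beta^{-t_0}\bar H_0 = \beta^{-t_0}H_0.
\]
Resampling preserves $Y$ and the conditional mean of $Y^+$. By concavity, it cannot increase the conditional mean of $H$. Initially $Y = 1$, so $H \leq 1/4$. Iterating over the resampling times gives $\E[H_T] \leq \beta^{T-1}/4$. Thus $p \leq \beta^{T-1}$, and the claim follows because $\len^2/n = (T-1)\chi^2/N$. \qed

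\end{document}
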